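\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\M}{\mathcal{M}}

\title{Near-Optimal Measurement Selection in Epidemic Spread Networks:\\ Tight Exponents and Certified Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how to spend a testing budget in order to estimate the infection and recovery rates of a networked SIR epidemic. Ye, Par\'e and Sundaram gave a greedy algorithm whose guaranteed ratio is at most $\frac12(1-e^{-1})$, with a further loss from numerical integration. We raise the ratio to $1-\rho$, for any $\rho>0$ and any budget, in time nearly linear in the number $m$ of candidate measurements. With $p$ unknown parameters, the algorithm takes $\tilde O(m^{p-1}\rho^{-p(p+1)})$ operations and produces one list of selections that serves all budgets and criteria. The exponent $p-1$ is optimal for such lists. Under the Exponential Time Hypothesis, both exponents have the optimal order in $p$, even for A-optimality alone. We also prove that, for small sampling steps, the sensitivity of the epidemic to its rates grows only polynomially with the horizon. For Beta priors, this makes the integration loss exponentially small in polynomial time, and gives a fully polynomial approximation scheme for the exact Bayesian Cram\'er--Rao bound.
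\end{abstract}

\section{Introduction}
The rates at which a new disease spreads and is cleared have to be learned from tests. Tests are costly, and their usefulness depends on where and when they are performed. Ye, Par\'e and Sundaram \cite{YPS} formalized this trade-off as the Parameter Estimation Measurement Selection (PEMS) problem, in which the trace or the log-determinant of the Bayesian Cram\'er--Rao bound is minimized under a budget $B$. They proved that the problem is NP-hard. Their main result \cite[Theorem 5.7]{YPS} concerns the reduction $f_{Pa}$ of the trace, and compares a greedy selection $\mu^g$ with an optimal one $\mu^\star$:
\begin{equation}\label{eq:old}
f_{Pa}(\mu^g)\ge\frac{\min\{\gamma_2,1\}}{2}(1-e^{-\gamma_1})f_{Pa}(\mu^\star)-\Big(\frac{B+c_{\max}}{c_{\min}}+1\Big)\varepsilon .
\end{equation}
Here $\gamma_1\le1$ and $\gamma_2$ are submodularity ratios of the instance, $c_{\min}$ and $c_{\max}$ are the extreme costs, and $\varepsilon/2$ bounds the integration error in the objective. For the log-determinant, their factor is $\frac12(1-e^{-1})$. This paper improves both the factor and the additive term.

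\subsection*{Related Work}
For monotone submodular objectives, which include the log-determinant gain, partial enumeration achieves $1-e^{-1}$ under a budget \cite{Svi}. The authors in \cite{BXB} recently showed that the greedy rule used in \cite{YPS} has ratio about $0.42944$ on this class. Greedy guarantees for A-optimality depend on the conditioning of the data \cite{Bian,CR}, and value-oracle methods that use only a submodularity ratio $\gamma$ cannot beat $1-e^{-\gamma}$ \cite{HFWK}. Convex relaxation gives a $(1+\rho)$-approximation for rank-one designs when $B=\Omega(pc_{\max}/\rho)$ \cite{LZ}.

The closest work is that of Brown, Laddha and Singh \cite{BLS}. For rank-one designs under a matroid constraint, they gave a randomized scheme with running time $m^{O(p\log p/\rho^2)}$, which is exponential in $1/\rho$. We borrow their idea of guessing a change of coordinates from a few input vectors. When $p$ is part of the input, A-design under partition constraints is strongly inapproximable \cite{BX}.

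Our algorithm also draws on rounded dynamic programming for knapsack \cite{IK} and on approximate Pareto sets \cite{PY}. These methods round coordinates separately, which does not preserve the inverse of an ill-conditioned matrix. Pruning by semidefinite dominance, with an additive tolerance, was used for sensor scheduling in \cite{Vitus}.

\subsection*{Contributions}
First, we replace \eqref{eq:old} by $f_{Pa}(\nu)\ge(1-\rho)f_{Pa}(\mu^\star)-\varepsilon$, and likewise for the log-determinant (Theorem~\ref{thm:main}). Given the information matrices, the algorithm is deterministic and takes $\tilde O(m/\rho^6)$ operations. No analysis of the greedy algorithm could give this, since its ratio can tend to zero on three nodes (Proposition~\ref{prop:greedy}). Second, we treat any fixed number $p$ of parameters and prove lower bounds for both exponents in the running time (Theorem~\ref{thm:hard}). Third, we bound the cost of making $\varepsilon$ small, which is not quantified in \cite{YPS}. This yields an approximation scheme whose input is the epidemic model itself (Theorem~\ref{thm:exact}).

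\subsection*{Notation and Terminology}
We write $[m]=\{1,\dots,m\}$, and $e_i$ for the $i$th unit vector. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. The norm $\|\cdot\|$ is Euclidean or spectral. Constants in $O(\cdot)$ may depend on $p$. The notation $\tilde O(\cdot)$ hides powers of the bit length $\ell$ defined in Section~\ref{sec:prelim}.

\section{Model of the Epidemic and the Measurements}
We use the model of \cite{YPS}. Node $i\in[n]$ has susceptible, infected and recovered proportions $s_i[k]$, $x_i[k]$ and $r_i[k]$. The initial state is known, with $s_i[0]\in(0,1]$, $x_i[0]=1-s_i[0]$ and $r_i[0]=0$. Given a nonnegative weight matrix $A=(a_{ij})$ and a sampling step $h$, put $\varphi_i[k]=h\beta\sum_ja_{ij}x_j[k]$. Then
\begin{equation}\label{eq:sir}
\begin{aligned}
s_i[k+1]&=s_i[k](1-\varphi_i[k]),\\
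x_i[k+1]&=(1-h\delta)x_i[k]+s_i[k]\varphi_i[k],\\
r_i[k+1]&=r_i[k]+h\delta x_i[k].
\end{aligned}
\end{equation}
The unknown rates $\theta=(\beta,\delta)$ are positive, with $h\delta<1$ and $h\beta\sum_ja_{ij}<1$ for all $i$. They have a prior density $\pi$ with Fisher information $F\succ0$.

A candidate measurement $y\in[m]$ is a state $\lambda_y\in\{x_i[k],r_i[k]\}$ with $1\le k\le T$. One may buy up to $\zeta_y$ batches of $N_y$ tests of this state, at cost $c_y\ge0$ per batch. Outcomes are independent and binomial, so each batch contributes the information
\begin{equation}\label{eq:H}
H_y=N_y\int\frac{\nabla\lambda_y(\theta)\nabla\lambda_y(\theta)^\top}{\lambda_y(\theta)(1-\lambda_y(\theta))}\,\pi(\theta)\,d\theta\succeq0,
\end{equation}
with $H_y=0$ if $\lambda_y\equiv0$. A selection is a member $\mu$ of $\M=\prod_y\{0,\dots,\zeta_y\}$. Let $c(\mu)=\sum_y\mu_yc_y$, $H(\mu)=\sum_y\mu_yH_y$ and $J(\mu)=F+H(\mu)$. The Bayesian Cram\'er--Rao bound is $J(\mu)^{-1}$. The two criteria and their gains are
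\[
f_a=\tr J^{-1},\qquad f_d=-\ln\det J,\qquad f_{Pa}=f_a(0)-f_a,\qquad f_{Pd}=f_d(0)-f_d .
\]

\section{Preliminaries}\label{sec:prelim}
In this section and the next, $F\succ0$ and $H_y\succeq0$ are arbitrary rational $p\times p$ matrices, with $p\ge2$ fixed. The case studied in \cite{YPS} is $p=2$. A common scaling does not affect approximation ratios, so we take the entries to be integers. Let the entries and the $\zeta_y$ be at most $2^L$ in absolute value. We assume that $1/\rho\ge2$ is an integer, and set $\ell=L+\log_2(m/\rho)$. An \emph{operation} is an arithmetic operation, rounding or comparison on rationals of $O(\ell)$ bits, or on costs.

\begin{definition}
A list $\mathcal L\subseteq\M$ is a \emph{$\rho$-cover} if for every $\mu\in\M$ there is $\nu\in\mathcal L$ with $c(\nu)\le c(\mu)$ and $H(\nu)\succeq(1-\rho)H(\mu)$.
\end{definition}

\begin{lemma}\label{lem:concave}
Suppose $H(\nu)\succeq(1-\rho)H(\mu)$. Then $f_P(\nu)\ge(1-\rho)f_P(\mu)$ for $f_P\in\{f_{Pa},f_{Pd}\}$. Moreover, $f_a(\nu)\le f_a(\mu)/(1-\rho)$ and $f_d(\nu)\le f_d(\mu)-p\ln(1-\rho)$.
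\end{lemma}
\begin{proof}
As functions of $H\succeq0$, both gains are monotone and concave, and vanish at $0$. The other two claims follow from $J(\nu)\succeq(1-\rho)J(\mu)$.
\end{proof}

The next lemma lets us work with positive definite matrices. Put $R=1+\sum_y\zeta_y\tr H_y$, $K=m(R/\rho)^p$ and $X(\mu)=mI+KH(\mu)$.

\begin{lemma}\label{lem:reg}
If $X(\nu)\succeq(1-\rho)X(\mu)$, then $H(\nu)\succeq(1-\rho)H(\mu)$.
\end{lemma}
\begin{proof}
The matrix $Z=(H(\nu)-(1-\rho)H(\mu))/\rho$ is integral, and $\|Z\|\le R/\rho$. The product of its nonzero eigenvalues is a nonzero integer, so each has absolute value at least $(R/\rho)^{1-p}$. The hypothesis says that $Z\succeq-(R/\rho)^{-p}I$. Hence no eigenvalue is negative.
\end{proof}

For a symmetric matrix $Y$, let $\Delta(Y)$ keep the diagonal and the trailing $2\times2$ block of $Y$, and set the other entries to zero. The map $\Delta$ is linear and idempotent, and preserves $\preceq$. Let $\Gamma=p^34^p$. The following lemma is proved in Section~\ref{app:bases}. For $p=2$ it holds trivially with $\mathcal B=\{I\}$.

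\begin{lemma}\label{lem:bases}
In $O(m+m^{p-2})$ operations one can list a set $\mathcal B$ of $O(m^{p-2})$ nonsingular integer matrices, with entries of $O(\ell)$ bits, that has the following property. For every $\mu\in\M$ there is $V\in\mathcal B$ such that $Y=VX(\mu)V^\top$ satisfies $\Delta(Y)\preceq\Gamma Y$.
\end{lemma}

\section{Measurement Selection with Given Information Matrices}
\subsection{Problem Formulation}
\begin{problem}\label{prob}
Given $F$, $(H_y,c_y,\zeta_y)_{y\in[m]}$, $B\ge0$ and $f_P\in\{f_{Pa},f_{Pd}\}$, find $\mu^\star\in\M$ that maximizes $f_P(\mu)$ subject to $c(\mu)\le B$.
\end{problem}
This is Problem (P) of \cite{YPS}. The greedy algorithm there adds batches in order of marginal gain per unit cost, and compares the result with the best single batch. The next result is proved in Section~\ref{app:greedy}.

\begin{proposition}\label{prop:greedy}
There are three-node SIR instances with unit costs and $B=2$ on which the ratio of the greedy algorithm for $f_{Pa}$ is arbitrarily close to $0$, even when $\varepsilon=0$.
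\end{proposition}

\subsection{Complexity of the Problem}
Exact optimization is NP-hard for $p=2$ \cite[Theorem 5.3]{YPS}. For finer bounds we use the Exponential Time Hypothesis (ETH). By the sparsification lemma \cite{IPZ}, ETH gives $c_0>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{c_0M})$. The proof of the following theorem is in Section~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
$(a)$ For all $m\ge p\ge2$ there is an instance with $L=O(\log m)$ in which every $\rho$-cover has at least $\binom m{p-1}$ members.

Under ETH, there is $c>0$ such that the following hold for every sufficiently large fixed $p$, where $N$ is the input length.\\
$(b)$ For neither $f_{Pa}$ nor $f_{Pd}$ can the ratio $1-\rho$ be achieved in time $N^{O(1)}\rho^{-cp^2}$.\\
$(c)$ For $f_{Pa}$, no positive constant ratio can be achieved in time $O(N^{cp})$.
\end{theorem}

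The proof also realizes the hard instances in SIR networks with $p$ unknown infection rates.

\subsection{Solving the Problem}
We combine lists of partial selections along a binary tree. Combining all pairs from two lists would take quadratic time. To avoid this, we round each matrix in coordinates adapted to it, so that only a few pairs need to be examined.

\subsubsection{Frames and Keys}
For $Y\succeq0$ with $Y_{p-1,p-1}>0$, define
\[
\omega(Y)=Y_{p-1,p-1},\qquad\tau(Y)=Y_{p-1,p}/\omega(Y),\qquad g(Y)=Y_{pp}-\omega(Y)\tau(Y)^2 .
\]
Completing the square gives, for $\xi\in\mathbb R^p$,
\begin{equation}\label{eq:square}
\xi^\top\Delta(Y)\xi=\sum_{i\le p-2}Y_{ii}\xi_i^2+\omega(Y)(\xi_{p-1}+\tau(Y)\xi_p)^2+g(Y)\xi_p^2 .
\end{equation}
Set $D=1+\lceil\log_2m\rceil$ and $\eta=\rho/(32p\Gamma D)$.

\begin{definition}\label{def:key}
Let $Y\succ0$, and let $\alpha_p$ be an integer power of $4$ with $g(Y)<4\alpha_p$. For $i<p$, let $\alpha_i$ be the power of $4$ with $\alpha_i\le Y_{ii}<4\alpha_i$. Put $w=\sqrt{\alpha_p/\alpha_{p-1}}$ and $\sigma=w\lfloor\tau(Y)/w\rfloor$. The \emph{$\alpha_p$-frame} of $Y$ is $(\alpha_1,\dots,\alpha_p,\sigma)$, and $w$ is its \emph{width}. Let $\bar Y$ be the matrix of the form $\xi^\top Y\xi$ in the coordinates
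\[
z_i=\sqrt{\alpha_i}\,\xi_i\quad(i\ne p-1),\qquad z_{p-1}=\sqrt{\alpha_{p-1}}\,(\xi_{p-1}+\sigma\xi_p).
\]
The \emph{$\alpha_p$-key} of $Y$ consists of the frame and the integers $\lfloor\bar Y_{ij}/\eta\rfloor$. Two frames with the same $\alpha_p$ are \emph{adjacent} if $|\sigma-\sigma'|\le4\max\{w,w'\}$.
\end{definition}

We have $\bar Y_{ii}<4$ for $i<p$, and $\bar Y_{pp}=(\omega(Y)(\tau(Y)-\sigma)^2+g(Y))/\alpha_p<8$. As $\bar Y\succ0$, all its entries lie in $(-8,8)$. Each frame therefore carries $O(\eta^{-p(p+1)/2})$ keys.

\begin{lemma}\label{lem:merge}
Let $Y_1,Y_2\succ0$ and $Y=Y_1+Y_2$, and let $\alpha_p$ be the power of $4$ with $\alpha_p\le g(Y)<4\alpha_p$. Then the $\alpha_p$-frames of $Y_1$ and $Y_2$ are defined and adjacent. If $Y_i'$ has the same $\alpha_p$-key as $Y_i$ for $i=1,2$, then $\pm(Y_1'+Y_2'-Y)\preceq8p\eta\,\Delta(Y)$.
\end{lemma}
\begin{proof}
Use the subscript $i$ on $\omega,\tau,g,w,\sigma$ for the quantities belonging to $Y_i$. Direct calculation gives
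\[
g(Y)=g_1+g_2+\frac{\omega_1\omega_2}{\omega_1+\omega_2}(\tau_1-\tau_2)^2 .
\]
Thus $g_i<4\alpha_p$, and $(\tau_1-\tau_2)^2<8\alpha_p/\min\{\omega_1,\omega_2\}\le8\max\{w_1,w_2\}^2$. Since $\tau_i-\sigma_i\in[0,w_i)$ and $\sqrt8+1<4$, the frames are adjacent.

In the coordinates of the frame of $Y_i$, every entry of $Y_i'-Y_i$ is less than $\eta$ in absolute value. Hence $|\xi^\top(Y_i'-Y_i)\xi|\le p\eta\|z\|^2$. From \eqref{eq:square} and
\[
(\xi_{p-1}+\sigma_i\xi_p)^2\le2(\xi_{p-1}+\tau_i\xi_p)^2+2w_i^2\xi_p^2,
\]
we get $\|z\|^2\le2\xi^\top\Delta(Y_i)\xi+3\alpha_p\xi_p^2$. Sum over $i=1,2$ and use $\alpha_p\xi_p^2\le g(Y)\xi_p^2\le\xi^\top\Delta(Y)\xi$.
\end{proof}

Fix $V\in\mathcal B$. For a selection $\mu$ supported on a nonempty set $S\subseteq[m]$, let
\[
Y_S(\mu)=V(|S|I+KH(\mu))V^\top .
\]
These matrices add over disjoint sets $S$. They are positive definite, with integer entries of $O(\ell)$ bits. Their diagonal entries and values of $g$ thus lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Let $\mathcal A$ be the set of $O(\ell)$ powers of $4$ obtained by rounding down numbers in this range.

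\begin{lemma}\label{lem:count}
As $\mu$ and $\alpha_p\in\mathcal A$ vary, the matrices $Y_S(\mu)$ have $O(|S|\ell^p)$ distinct frames.
\end{lemma}
\begin{proof}
Fix $\alpha_1,\dots,\alpha_p$, and hence $w$. Any $Y=Y_S(\mu)$ is a nonnegative combination $\sum_jt_jZ_j$ of the $|S|+1$ fixed matrices $VV^\top$ and $VH_yV^\top$, $y\in S$. Evaluating the quadratic forms at $e_p-\tau(Y)e_{p-1}$ gives
\[
g(Y)\ge\sum_jt_j\,\omega(Z_j)\,(\tau(Z_j)-\tau(Y))^2,
\]
where we omit the $Z_j$ whose $(p-1,p-1)$ entry is zero. The weights $t_j\omega(Z_j)$ sum to $\omega(Y)$. So some $j$ has $(\tau(Z_j)-\tau(Y))^2\le g(Y)/\omega(Y)<4w^2$, and then $|\sigma-\tau(Z_j)|<3w$. Since $\sigma$ is a multiple of $w$, it takes at most $6(|S|+1)$ values.
\end{proof}

\subsubsection{The Algorithm and Its Guarantee}
Take a balanced binary tree with leaf set $[m]$, and identify each vertex with the set $S$ of leaves below it. The keys of a selection $\mu$ in the list $\mathcal L_S$ are those of $Y_S(\mu)$. Each list entry stores its cost, its matrix, and pointers to the two entries that produced it. Let $\mathcal K_y$ be the set of integers in $[0,\zeta_y]$ of the form $a2^j$, for integers $0\le a<4/\rho$ and $j\ge0$.

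\begin{algorithm}[ht]
\caption{Construction of a $\rho$-cover}\label{alg}
\begin{algorithmic}[1]
\For{$V\in\mathcal B$}
\State Set $\mathcal L_{\{y\}}=\{je_y:j\in\mathcal K_y\}$ for every $y\in[m]$
\For{each internal vertex $S$ with children $S_1,S_2$, from the leaves upward}
\State Set $\mathcal L_S=\emptyset$
\For{$\alpha_p\in\mathcal A$}
\State For $i=1,2$, let $\mathcal R_i$ hold one cheapest member of $\mathcal L_{S_i}$ for each $\alpha_p$-key that occurs
\State Add $\mu_1+\mu_2$ to $\mathcal L_S$ for all $\mu_1\in\mathcal R_1$, $\mu_2\in\mathcal R_2$ with adjacent $\alpha_p$-frames
\EndFor
\EndFor
\EndFor
\State \Return the union over $V$ of the lists $\mathcal L_{[m]}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} returns a $\rho$-cover in $O(m^{p-1}\rho^{-p(p+1)}\ell^{(p+1)(p+2)})$ operations. For every $B$ and either gain $f_P$, the best member $\nu$ of the cover with $c(\nu)\le B$ satisfies
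\begin{equation}\label{eq:new}
f_P(\nu)\ge(1-\rho)f_P(\mu^\star).
\end{equation}
Suppose instead that $\nu$ is computed from approximations $\hat F\succ0$ and $\hat H_y\succeq0$ whose gain $\hat f_P$ satisfies $|\hat f_P-f_P|\le\varepsilon/2$ on $\M$. Then $f_P(\nu)\ge(1-\rho)f_P(\mu^\star)-\varepsilon$.
\end{theorem}
\begin{proof}
Let $\mu\in\M$, and round each $\mu_y$ down to $\mathcal K_y$ to obtain $\mu^\circ$. An integer below $4/\rho$ is unchanged. An integer in $[2^{j+1}/\rho,2^{j+2}/\rho)$ loses less than $2^j$. Hence $c(\mu^\circ)\le c(\mu)$ and $X(\mu^\circ)\succeq(1-\rho/2)X(\mu)$. Choose $V$ for $\mu^\circ$ by Lemma~\ref{lem:bases}. Let $\mu^\circ_S$ be the restriction of $\mu^\circ$ to $S$, and write $Y^\circ_S=Y_S(\mu^\circ_S)$.

Put $E_j=(1+8p\eta)^j-1$. We claim that each vertex $S$ of height at most $j$ has some $\nu_S\in\mathcal L_S$ with
\[
c(\nu_S)\le c(\mu^\circ_S),\qquad\pm(Y_S(\nu_S)-Y^\circ_S)\preceq E_j\,\Delta(Y^\circ_S).
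\]
This is clear at a leaf. Suppose it holds with $E_j$ at the children of $S$, and let $Y'=Y_{S_1}(\nu_{S_1})+Y_{S_2}(\nu_{S_2})$. Then $\pm(Y'-Y^\circ_S)\preceq E_j\Delta(Y^\circ_S)$, and applying $\Delta$ gives $\Delta(Y')\preceq(1+E_j)\Delta(Y^\circ_S)$. Consider the iteration with $\alpha_p\le g(Y')<4\alpha_p$. By Lemma~\ref{lem:merge}, line~7 combines the representatives of $\nu_{S_1}$ and $\nu_{S_2}$. This does not increase the cost, and it changes $Y'$ by at most $8p\eta\Delta(Y')$ in either direction. As $E_j+8p\eta(1+E_j)=E_{j+1}$, the claim follows.

At the root, $E_D\le16p\eta D=\rho/(2\Gamma)$. By the choice of $V$, the root entry $\nu$ satisfies
\[
X(\nu)\succeq(1-\rho/2)X(\mu^\circ)\succeq(1-\rho)X(\mu).
\]
By Lemma~\ref{lem:reg} the output is a $\rho$-cover, and Lemma~\ref{lem:concave} gives \eqref{eq:new}. With approximate matrices,
\[
f_P(\nu)\ge\hat f_P(\nu)-\varepsilon/2\ge(1-\rho)\hat f_P(\mu^\star)-\varepsilon/2\ge(1-\rho)f_P(\mu^\star)-\varepsilon .
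\]

It remains to count operations. A frame is adjacent to only $O(\ell^{p-1})$ frames of equal or larger width: once $\alpha_1',\dots,\alpha_{p-1}'$ are chosen, at most nine values of $\sigma'$ remain. We find each adjacent pair from its narrower member by binary search. By Lemma~\ref{lem:count}, there are $O(|S|\ell^{2p-1})$ such pairs at $S$, so
\[
|\mathcal L_S|=O(|S|\ell^{2p-1}\eta^{-p(p+1)}).
\]
The leaf lists have size $O(\ell/\rho)$ and obey the same bound. Line~6 sorts each list $O(\ell)$ times, with $O(\ell)$ comparisons per entry each time. The sizes $|S|$ sum to $O(m\ell)$ over the tree, so each $V$ costs $O(m\ell^{2p+2}\eta^{-p(p+1)})$ operations. Finally, $1/\eta=O(\ell/\rho)$ and $|\mathcal B|=O(m^{p-2})$.
\end{proof}

\begin{remark}
Choosing $\nu$ takes one pass over the cover, comparing the rationals $\tr J^{-1}$ or $\det J$. The same cover serves any monotone homogeneous criterion, such as the smallest eigenvalue. Unlike the greedy algorithm, Algorithm~\ref{alg} needs the matrices and not just values of $\hat f_P$. The integration in \cite{YPS} produces these matrices, and a rule with nonnegative weights keeps them positive semidefinite.
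\end{remark}

\section{Measurement Selection for the Exact Bound}
\subsection{Problem Formulation}
We now take $p=2$ and let the input be the model \eqref{eq:sir}, with rational data. The objectives are defined by the exact integrals \eqref{eq:H}. The difficulty is that the degree of $\lambda_y$ as a polynomial in $\theta$ can be exponential in $T$. We use the family of priors that appears in both the hardness proof and the simulations of \cite{YPS}.

\begin{assumption}\label{ass}
The rates $\beta$ and $\delta$ are independent. Their priors are Beta distributions with fixed integer shape parameters, all at least $3$, rescaled to intervals $(\beta_0,\beta_1)$ and $(\delta_0,\delta_1)$. The endpoints are nonnegative rationals with $h\delta_1\le1$ and $\kappa\triangleq h\beta_1\max_i\sum_ja_{ij}\le1$.
\end{assumption}

Then $F$ is diagonal, and its entries are integrals of polynomials, so it can be computed exactly. For shape $(3,3)$ on an interval of length $t$, the entry is $40/t^2$.

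\subsection{Solving the Problem}
Let $\Theta=(\beta_0,\beta_1)\times(\delta_0,\delta_1)$. Call $\theta'\in\mathbb C^2$ \emph{$\chi$-close} to $\theta\in\Theta$ if
\[
|\beta'-\beta|\le\chi\min\{\beta-\beta_0,\beta_1-\beta\},\qquad|\delta'-\delta|\le\chi\min\{\delta-\delta_0,\delta_1-\delta\}.
\]
The next lemma is proved in Section~\ref{app:stable}. Its bounds do not depend on the size of the network or on the initial state.

\begin{lemma}\label{lem:stable}
There is an absolute integer constant $C$ with the following property. Let $\chi=1/(50C^2T^6)$ if $\kappa\le1/6$, and $\chi=2^{-T-2}$ otherwise. If $\theta'$ is $\chi$-close to $\theta\in\Theta$, then $|\lambda(\theta')-\lambda(\theta)|\le\lambda(\theta)/2$ for every state $\lambda\in\{s_i[k],x_i[k],r_i[k]\}$ with $k\le T$.
\end{lemma}

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{ass} holds. Given $\rho$, an integer $b\ge1$ and either gain $f_P$, a deterministic algorithm finds $\nu\in\M$ with $c(\nu)\le B$ and
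\[
f_P(\nu)\ge(1-\rho)f_P(\mu^\star)-2^{-b}.
\]
Moreover, $f_a(\nu)\le(1+\rho)f_a(\mu^\star)$ if $f_P=f_{Pa}$, and $f_d(\nu)\le f_d(\mu^\star)+\rho$ if $f_P=f_{Pd}$. When $\kappa\le1/6$, the running time is polynomial in the input length, $T$, $b$ and $1/\rho$. When $\kappa>1/6$, it has an additional factor $4^T$.
\end{theorem}
\begin{proof}
We first compute each $H_y$ to a prescribed accuracy $2^{-b'}$. Write $\poly$ for a polynomial in the input length, $T$ and $b'$. A graph search decides whether $\lambda=\lambda_y$ is identically zero; if it is not, then $0<\lambda<1$ on $\Theta$ \cite[Lemma 3.5]{YPS}. In that case, let $G=\nabla\lambda\nabla\lambda^\top/(\lambda(1-\lambda))$.

Fix $\theta\in\Theta$ at distance $d$ from the boundary. Since $1-\lambda$ is the sum of the other two states, Lemma~\ref{lem:stable} gives
\[
|\lambda(\theta')-\lambda(\theta)|\le\tfrac12\min\{\lambda(\theta),1-\lambda(\theta)\}
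\]
at all $\chi$-close points. By Cauchy's estimate, each partial derivative of $\lambda$ has modulus at most $\min\{\lambda(\theta),1-\lambda(\theta)\}/(\chi d)$ at all $\chi/2$-close points. On that polydisc, the entries of $G$ are therefore holomorphic and bounded by $4/(\chi d)^2$.

The shape parameters are at least $3$, so $\pi(\theta)\le2^{\poly}d^2$. Thus $\pi G$ is bounded by $2^{\poly}$ on $\Theta$, and we may discard a boundary strip of width $2^{-\poly}$. Split each side of the remaining rectangle dyadically toward its ends, and divide every piece into $2/\chi$ equal parts. This gives $\poly/\chi^2$ cells, each of whose points is $\chi/4$-close to the center of its cell. On a cell, the terms of total degree $j$ in the Taylor series of $G$ sum to at most $4(j+1)2^{-j}/(\chi d)^2$ in each entry. Truncation at degree $\poly$ therefore suffices, and the product of the truncation with $\pi$ is a polynomial that we integrate exactly.

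To obtain the Taylor coefficients, run \eqref{eq:sir} on truncated power series and invert the series of $\lambda(1-\lambda)$. This takes $\poly$ arithmetic steps per cell. By Cauchy's estimate, all exact intermediate values are at most $2^{\poly}$ in absolute value. The only divisor is $\lambda(1-\lambda)$ at the center, which is at least $2^{-\poly}$. Indeed, $s_i[k]\ge s_i[0](1-\beta/\beta_1)^k$, and a nonzero $x_i[k]$ or $r_i[k]$ is at least one product of $O(T)$ factors, each at least $2^{-\poly}$. Each step thus amplifies rounding errors by at most $2^{\poly}$, and $\poly$ bits of working precision suffice.

After adding a small multiple of $I$, we have dyadic rational matrices $\hat H_y\succeq H_y$. Let $\epsilon_0=\min\{\rho/8,\,2^{-b}/(4+2\tr F^{-1})\}$. A polynomially large $b'$ ensures $J(\mu)\preceq\hat J(\mu)\preceq(1+\epsilon_0)J(\mu)$ for all $\mu\in\M$. Then $|\hat f_P-f_P|\le2^{-b}/2$, and Theorem~\ref{thm:main} with accuracy $\rho/8$ gives the first claim. By Lemma~\ref{lem:concave}, the respective outputs also satisfy
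\[
f_a(\nu)\le\frac{1+\rho/8}{1-\rho/8}f_a(\mu^\star),\qquad f_d(\nu)\le f_d(\mu^\star)+2\ln\frac{1+\rho/8}{1-\rho/8},
\]
which imply the other two claims.
\end{proof}

\section{Conclusion}
We showed that the PEMS problem can be approximated to any accuracy at any budget, with a selection step that is nearly linear in the number of candidates. For $p$ parameters, we determined the optimal power of $m$ for covers and, under ETH, the order of both exponents for A-optimality. We also showed how to control the integration error. The results are worst-case bounds with large constants, and we have not tested the algorithms numerically. We do not know the best power of $1/\rho$ for $p=2$, or whether the factor $4^T$ can be avoided when $\kappa>1/6$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:bases}}\label{app:bases}
Symmetric Gaussian elimination writes each $H_y$ as a nonnegative combination of at most $p$ matrices $vv^\top$, where $v\ne0$ is rational with $O(\ell)$ bits. Let $\mathcal P$ consist of these vectors and $e_1,\dots,e_p$. For every linearly independent ordered $(p-2)$-tuple from $\mathcal P$, form a matrix as follows. Its first $p-2$ rows are the unnormalized Gram--Schmidt vectors of the tuple, and its last two rows are a basis of their orthogonal complement. Clear denominators and put the matrix in $\mathcal B$.

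Fix $X=X(\mu)$. For the analysis, rescale each $v\in\mathcal P$ so that $v^\top X^{-1}v=1$. Then $vv^\top\preceq X$, and $X=\sum_vt_vvv^\top$ with $t_v\ge0$ and $\sum_vt_v=p$. We use column pivoting \cite{BG}: choose $v_i\in\mathcal P$ at the largest distance $d_i>0$ from the span of $v_1,\dots,v_{i-1}$. Let $q_1,\dots,q_p$ be the resulting orthonormal basis, and let $Z=\sum_id_i^2q_iq_i^\top$.

Every $v\in\mathcal P$ has $|q_i^\top v|\le d_i$, so $q_i^\top Xq_i\le pd_i^2$. A positive semidefinite matrix is at most $p$ times its diagonal, and hence $X\preceq p^2Z$.

Next, the matrix $U_{ij}=q_i^\top v_j/d_i$ is unit upper triangular, with entries in $[-1,1]$. Back substitution gives $|(U^{-1})_{ij}|\le2^{j-i-1}$ for $j>i$. All absolute row and column sums of $U^{-1}$ are then at most $2^{p-1}$, so $UU^\top\succeq4^{1-p}I$. This gives $Z\preceq4^{p-1}\sum_iv_iv_i^\top\preceq4^{p-1}pX$.

Let $V\in\mathcal B$ come from $(v_1,\dots,v_{p-2})$. Then $\Delta(VZV^\top)=VZV^\top$, and therefore $\Delta(VXV^\top)\preceq p^2VZV^\top\preceq\Gamma\,VXV^\top$. \hfill$\square$

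\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}
Let $1/t$ be a large integer. Take $h=T=1$, $x[0]=(\frac12,0,0)$, $a_{11}=t^2$, $a_{21}=a_{31}=t$, and all other weights zero. Give $\beta$ and $\delta$ independent Beta$(3,3)$ priors on $(0,1)$ and $(\frac12,\frac12+t)$, so that $F=\diag(40,40/t^2)$. Allow one batch per state, of size $t^{-4}$ at node $1$ and size $1$ elsewhere. The nonzero candidates are
\[
x_1[1]=\tfrac{1-\delta}2+\tfrac{\beta t^2}4,\qquad r_1[1]=\tfrac\delta2,\qquad x_2[1]=x_3[1]=\tfrac{\beta t}2 .
\]
Their matrices are $\Theta(t^{-4})vv^\top$ with $v=(t^2,-2)^\top$, $\Theta(t^{-4})e_2e_2^\top$, and $\Theta(t)e_1e_1^\top$, respectively.

Suppose $J=\diag(40+O(t),40/t^2)$. By the Sherman--Morrison formula, adding any positive multiple of $uu^\top$ lowers $\tr J^{-1}$ by at most $\|J^{-1}u\|^2/(u^\top J^{-1}u)$. This is $O(t^2)$ for $u\in\{v,e_2\}$, whereas measuring $x_2[1]$ or $x_3[1]$ gains $\Theta(t)$. The greedy algorithm therefore selects these two states and gains $O(t)$.

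On the other hand, $t^4\xi_1^2\le2(v^\top\xi)^2+8\xi_2^2$ for all $\xi$. The two measurements at node $1$ thus give $H\succeq\Omega(1)e_1e_1^\top$, and their gain is $\Omega(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Every instance below has $H_y=v_yv_y^\top$ for nonzero, nonnegative integer vectors $v_y$. Unless stated otherwise, $c_y=\zeta_y=1$ and $F=I$.

\paragraph{Part (a).}
Let $v_y=(1,y,\dots,y^{p-1})^\top$; any $p$ of these vectors are independent. Suppose $\mu$ selects $p-1$ vectors, $c(\nu)\le p-1$ and $H(\nu)\succeq(1-\rho)H(\mu)$. The vectors of $\nu$ must span the same hyperplane as those of $\mu$, so $\nu=\mu$.

\paragraph{An exact cover instance.}
For the other parts we adapt the standard reduction to three-dimensional matching \cite{GJ}. Take a 3-CNF formula with $M$ clauses. Create an element for each clause, and elements $a_o,b_o,t_o$ for each occurrence $o$ of a variable. Let $o^+$ be the cyclically next occurrence of the same variable. For each $o$, create a true set $\{a_o,b_o\}$ and a false set $\{a_{o^+},b_o\}$, and add $t_o$ to the one whose value falsifies the literal at $o$. Also create the sets $\{t_o\}$ and $\{\text{clause of }o,\ t_o\}$.

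To cover the elements $a_o,b_o$ of a variable exactly once, one must take all its true sets or all its false sets. A clause can then be covered only through a true literal. So an exact cover exists if and only if the formula is satisfiable. There are at most $12M$ sets, and each element lies in at most three of them. Divide the elements into three classes: the $a_o$ together with the clauses, the $b_o$, and the $t_o$. Each class has at most $4M$ elements and meets each set at most once.

\paragraph{Part (b).}
We store the covering conditions as base-$4$ digits in $\Theta(p^2)$ matrix entries. Let $p\ge6$, $q=\lfloor p/6\rfloor\ge p/12$ and $d=\lceil4M/q^2\rceil$. Choose disjoint sets $I_l,J_l\subseteq[p]$ of size $q$, for $l=1,2,3$. Call the positions in $I_l\times J_l$, and their transposes, \emph{coding positions}. Give the elements $u$ of class $l$ distinct labels $(i_u,j_u,k_u)\in I_l\times J_l\times\{0,\dots,d-1\}$. For each set $S$, include the vector
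\[
v_S=\sum_{u\in S}(e_{i_u}+4^{k_u}e_{j_u}).
\]
Let $W=12M\cdot16^d$, which bounds every entry of $\sum_Sv_Sv_S^\top$. Define a symmetric matrix $Z$ as follows. At $(i,j)\in I_l\times J_l$, its entry is the sum of $4^{k_u}$ over the $u$ with $(i_u,j_u)=(i,j)$. Its noncoding off-diagonal entries are $W$, and its diagonal entries are $pW$. For each $k\ge0$ with $4^k\le pW$, add the filler vectors $2^ke_i$ for all $i$, and $2^k(e_i+e_j)$ for all noncoding positions $i<j$. Each filler has $\zeta_y=3$.

We claim that $H(\mu)=Z$ for some $\mu\in\M$ if and only if an exact cover exists. Fillers do not affect coding positions. Digit $k_u$ of the entry $(i_u,j_u)$ counts the chosen sets containing $u$, and there are no carries. Thus $H(\mu)=Z$ forces an exact cover. Conversely, given an exact cover, use fillers to raise each noncoding off-diagonal entry to $W$. The diagonal entries are then at most $pW$, and the fillers $2^ke_i$ complete them.

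Let $G=I+Z$ and $\Lambda=2pW$. Diagonal dominance gives $I\preceq G\preceq\Lambda I$. Take $a=2$ for $f_{Pa}$ and $a=1$ for $f_{Pd}$, and set $c_y=v_y^\top G^{-a}v_y$ and $B=\tr(G^{-a}Z)$. With $E=J(\mu)-G$, the budget constraint reads $\tr(G^{-a}E)\le0$. Suppose $\mu$ is feasible and $E\ne0$. By integrality, $E$ has Frobenius norm at least $1$.

For $a=2$, we have $\|J\|\le\Lambda^2\tr(G^{-2}J)\le\Lambda^2\tr G^{-1}\le p\Lambda^2$. The identity
\[
J^{-1}=G^{-1}-G^{-1}EG^{-1}+G^{-1}EJ^{-1}EG^{-1}
\]
then gives $\tr J^{-1}\ge\tr G^{-1}+1/(p\Lambda^4)$. For $a=1$, the eigenvalues $t_i>0$ of $G^{-1/2}JG^{-1/2}$ sum to at most $p$, and $\sum_i(t_i-1)^2\ge\Lambda^{-2}$. Since $\ln t\le t-1-(t-1)^2/(2p^2)$ on $(0,p]$, we get $\ln\det J\le\ln\det G-1/(2p^2\Lambda^2)$.

The gains at $J=G$ are at most $p$ and $p\Lambda$, respectively. For $\rho=1/(4p^3\Lambda^4)$, a $(1-\rho)$-approximate solution therefore has $J=G$ exactly when the formula is satisfiable. The instance has length polynomial in $M$, and
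\[
\log_2(1/\rho)=16d+O(\log M)\le9216M/p^2+O(\log M).
\]
With $c=c_0/10^4$, an algorithm as in (b) would contradict ETH.

\paragraph{Part (c).}
We adapt the reduction from $k$-SUM to sparse regression in \cite{HIM}; a related construction appears in \cite{BX}. Give the elements distinct powers of $4$ as weights, and let $z$ be their total. A subfamily is an exact cover if and only if its total weight is $z$. Split the sets evenly into $p-2$ groups, and let $A_i\subseteq[0,3z]$ contain the weights of all subfamilies of group $i$. The question is now whether $\sum_ia_i=z$ for some choice of $a_i\in A_i$.

Fix a large integer $R_0$ and put $Q=3pzR_0^2$. Take $F=\diag(R_0^2,\dots,R_0^2,1)$, $B=p-1$, and the vectors
\[
v_{i,a}=Q(e_i+ae_{p-1})\quad(i\le p-2,\ a\in A_i),\qquad v_0=e_p+Q\Big(\sum_{i\le p-2}e_i+ze_{p-1}\Big).
\]
If $\sum_ia_i=z$, then $e_p=v_0-\sum_iv_{i,a_i}$. By Cauchy--Schwarz, these $p-1$ vectors give $H\succeq e_pe_p^\top/(p-1)$, so $f_{Pa}\ge1/p$.

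Suppose there is no such choice, and consider any feasible selection. If it omits $v_0$, let $u=0$. If it contains $v_0$ but misses group $i$, let $u=e_i$. Otherwise it has exactly one $v_{i,a_i}$ from each group, and we let $u=(e_{p-1}-\sum_ia_ie_i)/(z-\sum_ia_i)$. In each case $\|u\|\le3pz$, and $\xi=e_p-u/Q$ is orthogonal to all selected vectors. Hence $(J^{-1})_{pp}\ge1/(\xi^\top J\xi)\ge1-R_0^{-2}$, and $f_{Pa}\le p/R_0^2$.

Any ratio above $p^2/R_0^2$ thus decides satisfiability. The instance is built in time $2^{12M/(p-2)}M^{O(1)}$. For $p\ge\max\{6,1/c\}$, an algorithm as in (c) gives total time $2^{18cM}M^{O(1)}$, contradicting ETH.

\paragraph{Realization in SIR networks.}
Each instance above has $F=\diag(R_1^2,\dots,R_p^2)$ for integers $R_j\ge1$. Let $h=T=1$, let $\delta$ be known, and let $1/t$ be a large integer. Take $p$ source nodes, each half infected. Source $j$ transmits at its own rate $\theta_j$, with an independent Beta$(3,3)$ prior on $(1,1+t/R_j)$. The prior information is then $40t^{-2}F$.

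For each $y$, add an uninfected node with weight $(v_y)_j/(4\|v_y\|_1)$ from source $j$, so that
\[
x_y[1]=\frac{v_y^\top\theta}{8\|v_y\|_1}\in\Big[\frac18,\frac{1+t}8\Big].
\]
By \eqref{eq:H}, a batch of $280\|v_y\|_1^2/t^2$ tests has information $40t^{-2}v_yv_y^\top$, up to a factor in $[1/(1+t),1]$. Price all other measurements above the budget. Part (a) is unaffected by these factors. By monotonicity and concavity, all gains are preserved up to a common scale and a factor in $[1/(1+t),1]$. Parts (b) and (c) therefore hold for these networks too; in (b), take $t=\rho/2$ and accuracy $\rho/2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Primes denote values at $\theta'$. The affine functions $\beta$, $\delta$, $q=1-h\delta$ and $1-h\beta\sum_ja_{ij}$ are nonnegative on $\Theta$, and each depends on one rate. Each therefore changes by a relative amount of at most $\chi$. Since
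\[
1-\varphi_i[k]=\Big(1-h\beta\sum_ja_{ij}\Big)+h\beta\sum_ja_{ij}(s_j[k]+r_j[k]),
\]
every state at time $k$ is a polynomial in these functions, with nonnegative coefficients and degree less than $2^k$. For $\chi=2^{-T-2}$, its relative change is at most $e^{1/4}-1<1/2$.

Now assume $\kappa\le1/6$. The argument is guided by the classical fact that monotone concave maps do not expand relative errors (cf.\ \cite{Tho}). The map on cumulative infections defined by \eqref{eq:sir} need not be monotone, and we first bound the source of this failure.

\paragraph{Step 1: the force of infection grows slowly.}
Expand the recursion $x[t+1]=(qI+h\beta\diag(s[t])A)x[t]$ as a sum over words of waiting steps (factors $qI$) and transmission steps. Let $x^{(g)}[t]$ collect the words of length $t$ with $g$ transmissions. Deleting a waiting step does not decrease a term, because $q\le1$ and $s$ is nonincreasing in time. A word of length $t+1$ has $t+1-g$ waiting steps to delete, and a word of length $t$ has $t+1$ places to insert one. Hence, entrywise,
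\[
(t+1-g)\,x^{(g)}[t+1]\le(t+1)\,x^{(g)}[t].
\]
The words with $g>2(t+1)/5$ contribute at most
\[
\sum_{g>2(t+1)/5}\binom{t+1}g6^{-g}\le\big(4^{-2/5}\cdot\tfrac53\big)^{t+1}\le0.96^t
\]
to each entry. It follows that $x_i[t+1]\le\frac53x_i[t]+0.96^t$.

Fix a node $i$, and write $\varphi_t=\varphi_i[t]\le1/6$ and $v_t=\varphi_t/(1-\varphi_t)$. Then $\varphi_t\le v_t\le\frac65\varphi_t$, so $0\le v_{t+1}\le2v_t+0.96^t$. Thus
\begin{equation}\label{eq:slow}
|v_{t+1}-v_t|\le v_t+0.96^t .
\end{equation}

\paragraph{Step 2: cumulative infections are stable.}
Let $C$ be an integer with $C\ge\prod_{k\ge0}(1+(k+1)0.96^k)$. Define
\[
\epsilon_0=d_{-1}=5T\chi,\qquad d_k=5T\chi+\sum_{t\le k}0.96^t\epsilon_t,\qquad\epsilon_{k+1}=\epsilon_k+d_k .
\]
Then $\epsilon_k\le(k+1)d_{k-1}$ and $d_k\le(1+(k+1)0.96^k)d_{k-1}$. For $k<T$, the choice of $\chi$ therefore gives
\begin{equation}\label{eq:eps}
\epsilon_k\le5CT^2\chi\le\frac1{10T^4},\qquad2T^3\epsilon_k^2\le T\chi .
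\end{equation}
Put $z_j[t]=1-s_j[t]$. We prove by induction that, for all nodes $j$ and all $t\le T$,
\begin{equation}\label{eq:ind}
|z_j'[t]-z_j[t]|\le(\epsilon_t-4T\chi)\,z_j[t].
\end{equation}
This is clear for $t=0$. Assume it holds up to some $k<T$. Summing the recursion $x_j[t]=qx_j[t-1]+z_j[t]-z_j[t-1]$, with $x_j[0]=z_j[0]$, gives
\[
\Phi_t\triangleq\sum_{u\le t}\varphi_u=h\beta\sum_j\sum_{u\le t}a_{ij}q^{t-u}z_j[u].
\]
All terms are nonnegative, and $(1+\chi)^T\le1+2T\chi$. Hence $|\Phi_t'-\Phi_t|\le\epsilon_t\Phi_t$ for $t\le k$.

Let $w_t=(\varphi_t'-\varphi_t)(1+v_t)$, so that $s_i'[k+1]=s_i[k+1]\prod_{t\le k}(1-w_t)$. Let $P=\prod_{t\le k}(1+v_t)=s_i[0]/s_i[k+1]$. Summation by parts and \eqref{eq:slow} yield
\[
\Big|\sum_{t\le k}w_t\Big|\le\epsilon_k\Big(\Phi_k+\sum_{t\le k}v_t\Phi_t\Big)+\Phi_k\sum_{t<k}0.96^t\epsilon_t .
\]
Because $\varphi_t(1+v_t)=v_t$, we have, with $\Phi_{-1}=0$,
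\[
\Phi_k\le\Phi_k+\sum_{t\le k}v_t\Phi_t=\sum_{t\le k}v_t(1+\Phi_{t-1})\le\sum_{t\le k}v_t\prod_{u<t}(1+v_u)=P-1 .
\]
For the higher-order terms, let $S=\sum_{t\le k}|w_t|$. Since $\Phi_k\le T/6$, we have $S\le3T\epsilon_k\Phi_k\le1/(20T^2)$. Therefore
\[
\Big|\prod_{t\le k}(1-w_t)-1+\sum_{t\le k}w_t\Big|\le e^S-1-S\le S^2\le2T^3\epsilon_k^2\Phi_k .
\]
Finally, $s_i[k+1](P-1)\le z_i[k+1]$. Combining these bounds with \eqref{eq:eps} gives
\[
|z_i'[k+1]-z_i[k+1]|\le\Big(\epsilon_k+\sum_{t<k}0.96^t\epsilon_t+T\chi\Big)z_i[k+1],
\]
which implies \eqref{eq:ind} for $t=k+1$.

\paragraph{Step 3: all states are stable.}
Step 2 also shows that each $s_i[k]$ with $k\le T$ has relative change at most $e^S-1\le1/(10T)$. By the expansion in Step 1, $x_i[k]$ and $r_i[k]$ are nonnegative combinations of products of at most $2T$ factors, each of which is $\beta$, $\delta$, $q$ or some $s_j[t]$. Their relative change is thus at most $(1+\frac1{10T})^{2T}-1<1/2$. \hfill$\square$

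\end{document}
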